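# Asynchronous Gossip Optimization with State-Dependent Updates: A Sharp Threshold and Persistent Oscillations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the asynchronous gossip algorithm of Ram, Nedić and Veeravalli, in which an agent's stepsize is the reciprocal of its number of updates. We ask how far its guarantees extend when the clock rates or the choice of neighbor depend on the iterates. Suppose that the gradients are bounded, their errors are unbiased with bounded variance, and the link rates are Lipschitz and bounded away from zero and infinity. Let θ be the network average of an agent's gradient bound times the Lipschitz constant of the logarithm of its update rate. If θ < 1 and the objective is bounded below, then almost surely the gradient tends to zero for smooth components, and the objective tends to its infimum for convex components. In the scalar convex case, the iterates converge to a minimizer if one exists. The constant 1 cannot be increased on any connected network with at least three agents: we construct smooth convex problems, with θ arbitrarily close to 1, whose iterates almost surely oscillate forever. We also show that greedy gossip can make the algorithm fail on a smooth convex problem in the plane with three agents.**

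## I. Introduction

When a network minimizes a sum of local functions asynchronously, some agents update more often than others, and their functions risk receiving too much weight. Ram, Nedić and Veeravalli [10] avoid this without coordination. They combine random gossip [3] with gradient steps, and each agent uses the stepsize $1/n$ at its $n$-th update. An agent that updates twice as often then takes steps half as long. They prove almost sure convergence results for smooth and for convex functions, note that the clock rates may differ, and propose studying other gossip schemes.

In this paper, we examine how far these results extend to schemes that react to the iterates. Such dependence arises when the time needed to compute a gradient varies with the point, when the iterates are positions of mobile agents, or when an agent calls the neighbor with which it disagrees most. A counter records an agent's past rate, so it compensates for the present rate with a lag. This lag can sustain oscillations.

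State-dependent communication is studied by Lobel, Ozdaglar and Feijer [8] and by Verma, Vasconcelos, Mitra and Touri [14]. The latter prove almost sure convergence for convex problems with bounded subgradients under a class of schemes that includes greedy gossip [13]. In both papers, all agents take a gradient step at every iteration with a common stepsize. Gossip methods that use local counters, such as [5], [7], have fixed activation probabilities. The theory of asynchronous stochastic approximation with local clocks [2], [15] permits adaptive schedules, but assumes that the accumulated stepsizes are asymptotically balanced. Here, whether such a balance emerges is the question.

Our contribution has three parts. First, we give *a condition θ < 1 under which both convergence theorems of [10] extend to state-dependent rates*. Fixed rates have θ = 0, and the condition allows any finite ratio between the largest and smallest rates. Second, we show that *the constant 1 is the best possible on every connected network with at least three agents*, even with exact gradients and arbitrarily small changes in the rates. Third, we show that *the guarantee of [14] for greedy gossip fails for the counter-based algorithm*.

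We use the differential equation method [1]. The auxiliary averaged point in our Lyapunov function is related to devices in [6], [11], and our escape argument follows the ideas of [4], [9]. Oscillation of empirical frequencies on a logarithmic time scale goes back to Shapley's example for fictitious play [12].

Section II states the model, and Section III develops the basic estimates. Section IV proves convergence below the threshold. Section V gives the two examples, and Section VI discusses the scope of the results.

## II. Problem, algorithm and assumptions

The agents $V=\{1,\dots,m\}$ are the vertices of a connected undirected graph $(V,E)$, and $N(i)$ is the set of neighbors of $i$. They seek to

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d .$$

The problem in [10] has $d=1$. We write $F=f/m$.

### A. Gossip with State-Dependent Rates

Let $x_k=(x_{1,k},\dots,x_{m,k})$ collect the iterates, with $x_0$ deterministic. At step $k$, a link $e_k$ is activated. Let $\bar x_k$ be the average of $x_{i,k-1}$ over its two endpoints. These agents set

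$$x_{i,k}=\bar x_k-\frac{\nabla f_i(\bar x_k)+\epsilon_{i,k}}{\Gamma_i(k)},\qquad i\in e_k, \tag{1}$$

and the others keep their iterates. Here $\Gamma_i(k)$ counts the updates of agent $i$ up to and including step $k$. With $\mathcal F_k$ denoting the history through step $k$,

$$\mathsf P(e_k=e\mid\mathcal F_{k-1})=\frac{r_e(x_{k-1})}{R(x_{k-1})},\qquad R=\sum_{e\in E}r_e .$$

If agent $i$ has a Poisson clock of rate $\lambda_i$ and calls $j$ with probability $P_{ij}$, then $r_{\{i,j\}}=\lambda_iP_{ij}+\lambda_jP_{ji}$. In [10], $\lambda_i=1$ and $P_{ij}=1/|N(i)|$. We allow both to depend on the iterates.

### B. Assumptions

*Assumption 1:* Each $f_i$ is convex or has a Lipschitz gradient, and $\|\nabla f_i(x)\|\le C_i$ for all $x$. For convex $f_i$, the symbol $\nabla f_i$ denotes a measurable selection of subgradients.

Thus $f_i$ is $C_i$-Lipschitz, and $f_i+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. We take $\rho=0$ when all $f_i$ are convex.

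*Assumption 2:* The moments $\mathsf E[\|\epsilon_{i,k}\|^2\mid\mathcal F_{k-1}]$ are bounded by a constant, and $\mathsf E[\epsilon_{i,k}\mid\mathcal F_{k-1},e_k]=0$ for $i\in e_k$.

*Assumption 3:* Each $r_e$ is Lipschitz and lies between two positive constants.

The update rate of agent $i$ is $\gamma_i=\sum_{e\ni i}r_e$. For $y\in\mathbb R^d$, we abbreviate $\gamma_i(y,\dots,y)$ to $\gamma_i(y)$, and similarly for $r_e$. Let $\kappa_i$ be a Lipschitz constant of $y\mapsto\log\gamma_i(y)$, and define

$$\theta=\frac1m\sum_{i=1}^m C_i\kappa_i .$$

For example, if neighbors are chosen uniformly and the clock rates $\lambda_i(x_i)$ have $\kappa$-Lipschitz logarithms, we may take $\kappa_i=\kappa$.

## III. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. In almost sure estimates, these and the constants in $O(\cdot)$ may depend on the sample path. We write $\mathbf 1\{\cdot\}$ for an indicator.

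### A. Update Counts and Agent Consensus

Define $y_k=\frac1m\sum_i x_{i,k}$ and $D_k^2=\sum_i\|x_{i,k}-y_k\|^2$.

*Lemma 1:* Let Assumptions 1 and 2 hold, and let each link have conditional activation probability at least $p_0>0$ at every step. Then

$$\mathsf E[(\Gamma_i(k)+1)^{-2}]=O(k^{-2}),\qquad \mathsf E[D_k^2]=O(k^{-2}),$$

with constants that depend on $x_0$ only through $D_0$. With probability 1, $\liminf_k\Gamma_i(k)/k\ge p_0$ and $\sum_k k^{1/2}D_k^2<\infty$.

*Proof:* The count $\Gamma_i(k)$ stochastically dominates a binomial variable $B$ with parameters $k,p_0$, and

$$\mathsf E\frac1{(B+1)^2}\le\mathsf E\frac2{(B+1)(B+2)}\le\frac2{p_0^2(k+1)(k+2)}.$$

The lower limit follows from the strong law for martingales with bounded increments.

Averaging over $\{i,j\}$ reduces $D^2$ by $\frac12\|x_i-x_j\|^2$. By connectivity, it therefore contracts $D^2$ in conditional expectation by a factor $\lambda<1$. The stepsize in (1) equals the $\mathcal F_{k-1}$-measurable number $1/(\Gamma_i(k-1)+1)$, so the gradient step has second moment $O(k^{-2})$. Minkowski's inequality gives

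$$(\mathsf E D_k^2)^{1/2}\le\sqrt\lambda\,(\mathsf E D_{k-1}^2)^{1/2}+K/k .$$

Hence $\mathsf E D_k^2=O(k^{-2})$, and $\sum_k k^{1/2}D_k^2$ has finite expectation. ■

### B. A Continuous-Time Representation

Let $\tau_0=1$, and define

$$\tau_k=\tau_{k-1}+\frac1{R(x_{k-1})},\qquad \alpha_k=\frac1{R(x_{k-1})\tau_{k-1}},\qquad \nu_{i,k}=\frac{\Gamma_i(k)+1}{\tau_k}.$$

Thus $\nu_{i,k}$ is the empirical update rate of agent $i$. Under Assumption 3, both $\tau_k/k$ and $k\alpha_k$ lie between deterministic positive constants. Put $t_k=\log\tau_k$.

*Lemma 2:* Let Assumptions 1–3 hold. With probability 1, there are Lipschitz functions $y(t)$ and $u_i(t)$, with $u_i$ bounded, such that $x_{i,k}-y(t_k)\to0$ and $\log\nu_{i,k}-u_i(t_k)\to0$. For almost every $t$, with $w_i=\gamma_i(y)e^{-u_i}$,

$$\dot y=-\frac1m\sum_i w_ig_i+O(e^{-t/4}),\qquad \dot u_i=w_i-1+O(e^{-t/4}). \tag{2}$$

Here $\|g_i(t)\|\le C_i$ and, uniformly in $p\in\mathbb R^d$,

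$$f_i(p)\ge f_i(y)+\langle g_i,p-y\rangle-\rho\|p-y\|^2-O(e^{-t/4}). \tag{3}$$

If $\nabla f_i$ is Lipschitz, then $g_i=\nabla f_i(y)+O(e^{-t/4})$.

*Proof:* Put $u_{i,k}=\log\nu_{i,k}$ and $g_{i,k}=\mathsf E[\nabla f_i(\bar x_k)\mid\mathcal F_{k-1},\,i\in e_k]$. By Lemma 1, the $u_{i,k}$ are almost surely bounded and $D_k=O(k^{-1/4})$. Averaging preserves $y_k$, so

$$\mathsf E[y_k-y_{k-1}\mid\mathcal F_{k-1}]=-\frac{\alpha_k}m\sum_i\frac{\gamma_i(x_{k-1})}{\nu_{i,k-1}}g_{i,k}.$$

Similarly,

$$\mathsf E[u_{i,k}-u_{i,k-1}\mid\mathcal F_{k-1}]=\alpha_k\Big(\frac{\gamma_i(x_{k-1})}{\nu_{i,k-1}}-1\Big)+O(k^{-2}).$$

Let $M_k$ be $(y_k,u_k)$ minus its conditional mean. Lemma 1 gives $\mathsf E\|M_k\|^2=O(k^{-2})$. Hence $\sum_k k^{1/4}M_k$ converges almost surely, and summation by parts gives $\sum_{j>k}M_j=O(k^{-1/4})$.

Set $(y(t_k),u(t_k))=(y_k,u_k)+\sum_{j>k}M_j$ and interpolate linearly. The increments of this path are exactly the conditional means above, while $t_k-t_{k-1}=\alpha_k+O(k^{-2})$. On $(t_{k-1},t_k)$, put $g_i=g_{i,k}$. On this interval, every $x_{j,k-1}$ is within $O(k^{-1/4})=O(e^{-t/4})$ of $y(t)$, and the same holds for $u_{j,k-1}$ and $u_j(t)$. Since the rates are Lipschitz, (2) follows.

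Finally, $g_i$ is a convex combination of (sub)gradients at points within $O(e^{-t/4})$ of $y(t)$. Writing the subgradient inequality for $f_i+\frac\rho2\|\cdot\|^2$ at these points and averaging gives (3). The last assertion follows from the same observation. ■

### C. A Lyapunov Function

The weight $w_i$ is the ratio of the present update rate to the empirical one. We show that it tends to 1 below the threshold.

*Lemma 3:* Let Assumptions 1–3 hold, let $f$ be bounded below, and let $\theta<1$. Then, with probability 1, $F(y(t))$ converges and

$$w_i(t)\to1,\qquad\int_0^\infty(w_i-1)^2dt<\infty,\qquad\sup_{0\le s\le1}\|y(t+s)-y(t)\|\to0 .$$

*Proof:* Enlarging the $C_i$ and $\kappa_i$ slightly, we may assume they are positive. Fix a path from Lemma 2. For $\eta>0$, to be chosen below, define $z$ and $v$ by

$$\dot z=v=(y-z)/\eta,\qquad z(0)=y(0).$$

Since $\eta\dot v=\dot y-v$, the function $v$ is bounded and Lipschitz. Put

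$$s_i=\log\gamma_i(z)-u_i,\qquad q_i=e^{s_i}-1,\qquad Q=\|v\|^2+\sum_iq_i^2 .$$

The $q_i$ are also bounded and Lipschitz, and $|w_i-1-q_i|\le K\eta\|v\|$. In this proof, $K$ does not depend on $\eta$, although the constants in $O(\cdot)$ may. With $\Phi(s)=e^s-1-s\ge0$, define

$$W=F(z)+\frac\eta2\|v\|^2+\frac1m\sum_i\frac{C_i}{\kappa_i}\Phi(s_i).$$

We estimate the derivatives of the three terms at almost every $t$. Convexity of $F+\frac\rho2\|\cdot\|^2$ and the identity $y=z+\eta v$ give

$$\frac d{dt}F(z)\le\frac{F(y)-F(z)}\eta+K\eta Q .$$

Using (2), then (3) with $p=z$, and then $|f_i(z)-f_i(y)|\le C_i\eta\|v\|$, we obtain

$$\begin{aligned}\frac d{dt}\frac\eta2\|v\|^2&=\langle v,\dot y\rangle-\|v\|^2\\&\le\frac1m\sum_iw_i\frac{f_i(z)-f_i(y)}\eta-\|v\|^2+K\eta Q+O(e^{-t/4})\\&\le\frac{F(z)-F(y)}\eta+\frac1m\sum_iC_i|q_i|\|v\|-\|v\|^2+K\eta Q+O(e^{-t/4}).\end{aligned}$$

Since $\Phi'(s_i)=q_i$, the second equation in (2) gives

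$$\frac d{dt}\Phi(s_i)\le\kappa_i|q_i|\|v\|-q_i^2+K\eta Q+O(e^{-t/4}).$$

When these estimates are combined, the function values cancel. Completing squares yields

$$\dot W\le-(1-\theta)\|v\|^2-\frac1m\sum_i\frac{C_i}{\kappa_i}\big(|q_i|-\kappa_i\|v\|\big)^2+K\eta Q+O(e^{-t/4}).$$

As $\theta<1$, a sufficiently small $\eta$ gives $\dot W\le-cQ+O(e^{-t/4})$. Since $W$ is bounded below, it converges and $\int_0^\infty Q\,dt<\infty$. The function $Q$ is Lipschitz, so $Q\to0$. All assertions now follow from $y=z+\eta v$, $\dot z=v$ and $|w_i-1-q_i|\le K\eta\|v\|$. ■

## IV. Convergence Analysis

We first consider smooth functions, which need not be convex.

*Theorem 1:* Let Assumptions 1–3 hold with $\theta<1$. Let $f$ be bounded below and every $\nabla f_i$ be Lipschitz. Then, with probability 1, for all $i\in V$, we have $x_{i,k}-y_k\to0$, the sequence $f(x_{i,k})$ converges, and $\nabla f(x_{i,k})\to0$.

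*Proof:* The first two assertions follow from Lemmas 1–3, which also give $\dot y=-\nabla F(y)+o(1)$. Integrating over $[t,t+1]$ and using the last assertion of Lemma 3, we obtain $\nabla F(y(t))\to0$. ■

We next consider convex functions, which need not be differentiable.

*Theorem 2:* Let Assumptions 1–3 hold with $\theta<1$. Let $f$ be bounded below and every $f_i$ be convex. Then, with probability 1, $f(x_{i,k})\to\inf f$ for all $i\in V$. If $X^*=\operatorname{Argmin}f$ is a single point, or if $d=1$ and $X^*$ is nonempty, then all the sequences $x_{i,k}$ converge almost surely to the same point of $X^*$.

*Proof:* Suppose that $\lim_tF(y(t))>F(p)$ for some $p$. Put

$$\ell(t)=\sqrt{1+\|y(t)-p\|^2},\qquad b(t)=e^{-t/4}+\sum_i|w_i(t)-1| .$$

By (2) and (3) with $\rho=0$, we have $\ell\dot\ell\le F(p)-F(y)+Kb\ell$. Thus, for large $t$,

$$\dot\ell\le-c/\ell+Kb .$$

Since $b$ is square integrable, $\int_0^tb=o(\sqrt t)$. Integration therefore gives both $\ell(t)=o(\sqrt t)$ and $\int_0^t1/\ell=o(\sqrt t)$, which are incompatible. Hence $F(y(t))\to\inf F$. If the minimizer is unique, the sublevel sets are compact and $y(t)$ converges to it.

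Now let $d=1$ and $X^*\ne\emptyset$. Then $X^*$ is an interval and $\operatorname{dist}(y(t),X^*)\to0$. Suppose that $y(t)$ has no finite limit. Then there are $a>0$ and arbitrarily late intervals $[t',t'']$ such that $|y(t'')-y(t')|=a$ and $[y(t)-a,y(t)+a]\subset X^*$ throughout.

The convex functions $f_i$ have a constant sum on $X^*$. Each is therefore affine there, with slopes $\beta_i$ satisfying $\sum_i\beta_i=0$. On $[t',t'']$, relation (3) with $p=y\pm a$ gives $g_i=\beta_i+O(e^{-t/4})$. Hence (2) becomes

$$\dot y=-\frac1m\sum_i\beta_i\dot u_i+O(e^{-t/4}).$$

By Lemma 3, $u_i-\log\gamma_i(y)\to0$. Integrating over $[t',t'']$ gives $a\le\theta a+o(1)$, a contradiction. ■

## V. Examples of Nonconvergence

In this section the gradients are exact, that is, $\epsilon_{i,k}=0$.

### A. Sharpness of the Threshold

A connected graph with $m\ge3$ has an agent with at least two neighbors. Label this agent 3 and two of its neighbors 1 and 2. For $0<\delta<1/m$, let $\varphi(x)=\delta\tanh(x/\delta)$. We modify the scheme of [10] in either one of the following ways.

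(A) Agent 3 calls agents 1 and 2 with probabilities $1/|N(3)|+\varphi(x_3)$ and $1/|N(3)|-\varphi(x_3)$.

(B) The clocks of agents 1 and 2 have rates $1+\varphi(x_1)$ and $1-\varphi(x_2)$.

No clock rate or calling probability changes by more than $\delta$.

*Theorem 3:* Fix a connected graph with $m\ge3$, one of the schemes (A) and (B), and $\theta_0>1$. For every sufficiently small $\delta$, there are smooth convex functions $f_i:\mathbb R\to\mathbb R$ and a constant $A>0$ with the following properties. Assumptions 1–3 hold with $\theta\le\theta_0$, and $f$ has the unique minimizer 0. Nevertheless, for every $x_0$, with probability 1,

$$\liminf_kx_{i,k}\le-A,\qquad\limsup_kx_{i,k}\ge A\qquad\text{for all }i\in V,$$

and $f(x_{i,k})$ does not converge.

*Proof:* In both schemes, $r_e(y)=r_e^0+a_e\varphi(y)$ with $\sum_ea_e=0$. Thus $\gamma_i(y)=\gamma_i^0+a_i\varphi(y)$, where $a_i=\sum_{e\ni i}a_e$. Directly from the definitions,

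$$|a_i|\le1\le\gamma_i^0,\qquad a_1>0>a_2 .$$

We write $a=(a_1,\dots,a_m)$. For $\mu>0$, take

$$f_1(x)=-Cx,\qquad f_2(x)=Cx,\qquad f_3(x)=m\mu\sqrt{1+x^2},$$

and let the other functions be zero. Choose $C$ so that

$$\frac Cm\Big(\frac{a_1}{\gamma_1^0}-\frac{a_2}{\gamma_2^0}\Big)=1+2\mu .$$

We may take $\kappa_i=|a_i|/((1-\delta)\gamma_i^0)$. Then $\theta\le(1+3\mu)/(1-\delta)\le\theta_0$ for small $\mu$ and $\delta$.

*Step 1: The mean dynamics.* Let $Z_k=(y_k,\nu_k)$ and $Z^*=(0,\gamma^0)$. By Lemma 2, the path $Z=(y,e^u)$ satisfies $\dot Z=H(Z)+O(e^{-t/4})$, where

$$H(y,\nu)=\Big(-\frac1m\sum_i\frac{\gamma_i(y)}{\nu_i}f_i'(y),\ \gamma(y)-\nu\Big).$$

The field $H$ is tangent to the plane $\Pi=\{(y,\gamma^0+sa):y,s\in\mathbb R\}$, and its only zero with $\nu>0$ is $Z^*$. In the coordinates $(y,s)$, its linearization on $\Pi$ at $Z^*$ is

$$\begin{pmatrix}1+\mu&-1-2\mu\\1&-1\end{pmatrix}.$$

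The trace and determinant both equal $\mu$, so both eigenvalues have positive real part.

Let $J$ be the full Jacobian at $Z^*$, and let $\Pi_0=\Pi-Z^*$. The range of $J+I$ lies in $\Pi_0$, so the remaining eigenvalues of $J$ equal $-1$. Let $P$ be the projection onto $\Pi_0$ that commutes with $J$. Choose an inner product on $\Pi_0$, with norm $|\cdot|$, such that $\langle\xi,J\xi\rangle\ge c|\xi|^2$.

*Step 2: The process is bounded and approaches $\Pi$.* Let $L(n)=\sum_{j=1}^n1/j$ and

$$\tilde y_k=y_k-\frac Cm\big(L(\Gamma_1(k))-L(\Gamma_2(k))\big).$$

By Lemma 1, both $y_k-\tilde y_k$ and $\bar x_k-\tilde y_{k-1}$ are almost surely bounded. The sequence $\tilde y_k$ changes only when agent 3 updates. The change is at most $\mu$ in magnitude, and its sign is opposite to that of $\bar x_k$. Hence $|\tilde y_k|$ cannot increase when it is large, and $y_k$ is bounded.

The vector $\tau_k(\nu_k-\gamma^0)$ is the sum of a constant, a martingale with bounded increments, and

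$$\sum_{j<k}\frac{\gamma(x_j)-\gamma^0}{R(x_j)}=\sum_{j<k}\frac{a\,\varphi(y_j)+O(D_j)}{R(x_j)} .$$

Almost surely, the martingale is $O(k^{2/3})$ and $\sum_{j<k}D_j=O(k^{1/2})$. Therefore $\varrho_k:=\operatorname{dist}(Z_k,\Pi)=O(k^{-1/3})$.

*Step 3: The process does not converge to $Z^*$.* The constants in this step are deterministic. Put $\xi_k=P(Z_k-Z^*)$. For a small $r>0$, let $\mathcal G_k$ be the event $\{\|Z_k-Z^*\|\le r,\ D_k\le r\}$. On $\mathcal G_{k-1}$,

$$\mathsf E[Z_k-Z_{k-1}\mid\mathcal F_{k-1}]=\alpha_k\big(H(Z_{k-1})+O(D_{k-1}+1/k)\big),$$

and Taylor's formula gives $PH(Z_{k-1})=J\xi_{k-1}+O(|\xi_{k-1}|^2+\varrho_{k-1}^2)$. On the same event,

$$Z_k-Z_{k-1}=\alpha_k\big(U_{e_k}+O(r+1/k)\big),\qquad U_e=\Big(-\sum_{i\in e}\frac{f_i'(0)}{\gamma_i^0},\ m\mathbf 1_e-\gamma^0\Big),$$

where $\mathbf 1_e$ is the indicator vector of the endpoints of $e$. The second component of $\sum_ea_eU_e$ is $ma$, so this sum is a nonzero vector in $\Pi_0$. Hence $PU_e\ne0$ for some $e$. For small $r$ and large $k$, we thus have, on $\mathcal G_{k-1}$,

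$$|\xi_k-\xi_{k-1}|\le K/k,\qquad\mathsf E[|\xi_k-\xi_{k-1}|^2\mid\mathcal F_{k-1}]\ge c/k^2 .$$

Expanding $|\xi_k|^2$ and applying Young's inequality to the error terms gives

$$\mathsf E[|\xi_k|^2-|\xi_{k-1}|^2\mid\mathcal F_{k-1}]\ge\frac ck|\xi_{k-1}|^2+\frac c{k^2}-\frac{b_k}k, \tag{4}$$

where $b_k=K(\varrho_{k-1}^4+D_{k-1}^2+k^{-2})$. By Lemma 1 and Step 2, $\sum_kb_k<\infty$ almost surely.

Fix a large $n$ and put $Y_k=n|\xi_k|^2$. For $k>n$, on $\mathcal G_{k-1}$, the increment $Y_k-Y_{k-1}$ is uniformly bounded and its square is at most $K(Y_{k-1}/k+k^{-2})$. We use (4) and the inequality $e^{-s}\le1-s+s^2$ for $|s|\le1$. For a small $\beta>0$ independent of $n$, we obtain

$$\mathsf E[e^{-\beta(Y_k-Y_{k-1})}\mid\mathcal F_{k-1}]\le\exp\Big(\beta b_k-\frac{\beta cn}{2k^2}\Big)\qquad\text{on }\mathcal G_{k-1}.$$

Let $\mathcal B=\{Z_k\to Z^*\}$ and

$$X_n=\mathbf 1\Big\{\mathcal B\cap\bigcap_{k\ge n}\mathcal G_k\Big\}\exp\Big(-\beta\sum_{k>n}b_k\Big).$$

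We have $Y_k\to0$ on $\mathcal B$, and $n\sum_{k>n}k^{-2}\ge1/2$. Iterating the conditional bound and applying Fatou's lemma therefore gives $\mathsf E[X_n\mid\mathcal F_n]\le e^{-\beta c/4}$. On the other hand, $X_n\to\mathbf 1\{\mathcal B\}$ almost surely and boundedly, so Lévy's theorem gives $\mathsf E[X_n\mid\mathcal F_n]\to\mathbf 1\{\mathcal B\}$ in $L^1$. Hence $\mathsf P(\mathcal B)=0$.

*Step 4: Oscillation.* Almost surely, the limit set of $Z_k$ is a compact subset of $\Pi\cap\{\nu>0\}$ containing a point other than $Z^*$. By Step 1 and Gronwall's inequality, it is invariant under the flow of $H$.

There is a deterministic disc $\{|Z-Z^*|\le r'\}$ in $\Pi$ on which $|Z-Z^*|$ strictly increases along every nonconstant orbit. The limit set thus contains a bounded forward orbit that eventually stays outside this disc. By the Poincaré–Bendixson theorem, it contains a periodic orbit avoiding the open disc. This orbit must enclose the only equilibrium $Z^*$, and hence the disc. Its $y$-coordinate therefore covers a deterministic interval $[-A,A]$.

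Since $x_{i,k}-y_k\to0$, the points $-A$, $0$ and $A$ are limit points of every $x_{i,k}$. This proves both assertions. ■

### B. Greedy Gossip

In greedy gossip [13], called local max-gossip in [14], all clocks have rate 1. An agent calls the neighbor whose iterate is farthest from its own in Euclidean distance, with ties broken by a fixed rule. These rates are discontinuous, so Assumption 3 fails.

*Theorem 4:* Consider algorithm (1) with greedy gossip on the path with three agents. There are convex functions $f_i:\mathbb R^2\to\mathbb R$ with bounded Lipschitz gradients and $\min f=0$, and a constant $c_0>0$, with the following property. If all agents start at $(s,0)$, then the probability that

$$\liminf_kf(x_{i,k})=0,\qquad\limsup_kf(x_{i,k})\ge c_0\qquad\text{for all }i$$

tends to 1 as $s\to\infty$.

*Proof:* Let agent 3 be the center. Fix $\varepsilon=10^{-5}$, $G=2\varepsilon^{-3}$ and $h=\varepsilon/(80G)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\max\{-1,\min\{1,t/h\}\}$, and set

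$$f_1(a,b)=-20a-Gb,\qquad f_2(a,b)=20a-Gb+\psi(a+b),\qquad f_3(a,b)=2Gb .$$

Then $f(a,b)=\psi(a+b)$.

Let $i_k\in\{1,2\}$ be the leaf that updates at step $k$. The leaf preferred by the center has conditional probability $2/3$, and the other has probability $1/3$. Put

$$\pi_{i,k}=\Gamma_i(k)/k,\qquad\sigma_k=\pi_{1,k}-\tfrac12,\qquad\omega_k=2G\sigma_k,\qquad T(l,k)=\sum_{j=l+1}^k\frac1j .$$

Let $\zeta_k$ be the sum of the coordinates of $y_k$. Let $p_k$ be the value of $\psi'$ at the sum of the coordinates of $(x_{2,k-1}+x_{3,k-1})/2$.

*Step 1: The gaps.* For $i=1,2$, write $x_{i,k}-x_{3,k}=(A_{i,k},\,4G/k+B_{i,k})$. Since $\Gamma_3(k)=k$, the update (1) gives

$$k(A_{i_k,k},B_{i_k,k})=\begin{cases}(20,\,-\omega_k)/\pi_{1,k},&i_k=1,\\(-20-p_k,\ \omega_k-p_k)/\pi_{2,k},&i_k=2.\end{cases} \tag{5}$$

For the other leaf $i'$,

$$(A_{i',k},B_{i',k})=(A_{i',k-1},B_{i',k-1})-\tfrac12(A_{i_k,k-1},B_{i_k,k-1})+O(k^{-2}). \tag{6}$$

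For $\beta\in\{1/2,\varepsilon/8\}$, define

$$S_{1,k}=(-B_{1,k})_++\varepsilon\beta|A_{1,k}|,\qquad S_{2,k}=(B_{2,k}+\beta/k)_++\varepsilon\beta|A_{2,k}| .$$

By (6), $S_{i',k}\le S_{i',k-1}+\frac12S_{i_k,k-1}+O(k^{-2})$. Summing the increments of $S_{1,k}+S_{2,k}$ gives

$$\sum_{j=l+1}^kS_{i_j,j-1}\le2\sum_{j=l+1}^kS_{i_j,j}+O(D_l+1/l). \tag{7}$$

The same inequality holds with $|B_{i,j}|$ in place of $S_{i,j}$.

Suppose that $kS_{1,k}\le\beta/4$, $kS_{2,k}\le\beta/4$ and $k|B_{2,k}|\le7G$. Omitting the time index, we then have

$$\begin{aligned}k^2\big(\|x_1-x_3\|^2-\|x_2-x_3\|^2\big)&\ge k(B_1-B_2)(8G+kB_1+kB_2)-k^2A_2^2\\&\ge\frac\beta2(G-1)-\frac1{16\varepsilon^2}>0,\end{aligned}$$

so the center prefers leaf 1. Consequently, the variable

$$X_j=\mathbf 1\{i_j=1\}+\mathbf 1\{(j-1)S_{i_j,j-1}>\beta/4\}+\tfrac12\mathbf 1\{(j-1)|B_{i_j,j-1}|>7G\}$$

satisfies

$$\mathsf E[X_j\mid\mathcal F_{j-1}]\ge2/3\qquad(j\ge2). \tag{8}$$

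Indeed, this is immediate if leaf 1 is preferred. Otherwise the first term contributes $1/3$, and one of the three conditions above fails. The second or the third term then contributes at least another $1/3$.

There is a mirror version, obtained by reversing the signs of $B_1,B_2$ in $S_1,S_2$ and replacing $\mathbf 1\{i_j=1\}$ by $\mathbf 1\{i_j=2\}$. It also satisfies (7) and (8). In the comparison of distances, the condition $k|B_1|\le7G$ now ensures that leaf 2 is preferred.

Fix a sufficiently small $\delta>0$. For $n\ge1/\delta$, let $\Omega_n$ be the event that, for all $k\ge l\ge n$ and all four versions of $X_j$,

$$\pi_{1,k},\pi_{2,k}\ge0.3,\qquad D_k\le\delta,\qquad\Big|\sum_{j=l+1}^k\frac{X_j-\mathsf E[X_j\mid\mathcal F_{j-1}]}j\Big|\le\delta .$$

We have $\mathsf P(\Omega_n)\to1$ uniformly in the common initial point. This follows from the strong law for the leaves' own ticks, Lemma 1 and Doob's inequality. We work on $\Omega_n$ from now on. The constants in $O(\delta)$ depend only on $\varepsilon,G,h$. In particular, for $j>n$, we have $p_j=\psi'(\zeta_j)+O(\delta)$ and $\zeta_j-\zeta_{j-1}=O(\delta)$.

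*Step 2: The drift.* Let $k>l\ge n$. We call $(l,k]$ rising or falling if, for one of the two values of $\beta$ and all $j\in(l,k]$,

$$\begin{aligned}&\text{rising:}&&\omega_j\le\varepsilon\beta,&&\omega_j-p_j\le-\beta;\\&\text{falling:}&&\omega_j\ge-\varepsilon\beta,&&\omega_j-p_j\ge\beta.\end{aligned}$$

On a rising interval, (5) gives $S_{i_j,j}\le70\varepsilon\beta/j$ and $|B_{i_j,j}|\le(|\omega_j|+1)/(0.3j)$. By (7), the second and third terms of $X_j$ therefore contribute to $\sum_jX_j/j$ at most

$$\sum_j\Big(\frac4\beta S_{i_j,j-1}+\frac{|B_{i_j,j-1}|}{14G}\Big)\le\sum_j\frac{560\varepsilon+|\sigma_j|+1/G}j+O(\delta).$$

Now $\sigma_j-\sigma_{j-1}=(\mathbf 1\{i_j=1\}-\frac12-\sigma_{j-1})/j$ and $\sigma_j+|\sigma_j|\le\varepsilon/G$. Together with (8), this gives the case of the plus sign in

$$\pm(\sigma_k-\sigma_l)\ge\tfrac18T(l,k)-O(\delta). \tag{9}$$

The mirror argument gives the minus sign on falling intervals.

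An interval on which $\omega_j\ge2$ is falling. Since $|\sigma_j|\le0.2$, relation (9) shows that $\omega_j<2$ at some time in $[n,20n]$, and that $\omega_j$ cannot afterwards climb from 2 to 3. Thus $\omega_k\le3$ for $k\ge20n$. We consider only such times below.

Summing the gradient steps gives

$$3(\zeta_k-\zeta_l)=\Lambda(\sigma_k)-\Lambda(\sigma_l)-2\sum_{j=l+1}^k\frac{\mathbf 1\{i_j=2\}\,p_j}{\Gamma_2(j)}+O(\delta), \tag{10}$$

where $\Lambda(\sigma)=(G+20)\log(1+2\sigma)+(G-20)\log(1-2\sigma)$. In the range under consideration, $\Lambda'$ is bounded and

$$\Lambda'(\sigma)=\frac{80-8G\sigma}{1-4\sigma^2}\ge68 .$$

The term containing the $p_j$ in (10) has magnitude at most $7T(l,k)$. Hence, with the signs as in (9),

$$\pm(\zeta_k-\zeta_l)\ge\tfrac12T(l,k)-O(\delta). \tag{11}$$

*Step 3: Oscillation.* Suppose that $\zeta_l\ge3h$. We show that $\zeta_k\le-3h$ at a later time.

Let $k_1$ be the first time after $l$ at which $\zeta_k\le\varepsilon h/20$. Up to that time $p_j\ge\varepsilon/40$, so (10) shows that $k_1$ is finite.

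Before $k_1$, the sequence $\zeta_k$ crosses the band $[2h,3h]$ downward, and $p_j=1$ during this crossing. By (11), the crossing is not a rising interval. Taking $\beta=1/2$, we find a time $k_0$ in it with $\zeta_{k_0}\le3h$ and $\omega_{k_0}>\varepsilon/2$.

Since $p_j\ge0$ on $(k_0,k_1]$, relation (10) gives $\Lambda(\sigma_{k_1})\ge\Lambda(\sigma_{k_0})-10h$, and hence $\sigma_{k_1}\ge\sigma_{k_0}-h$. Also, $|\sigma_j-\sigma_{j-1}|\le1/j$. It follows that

$$\omega_k\ge\varepsilon/2-20Gh=\varepsilon/4\qquad\text{whenever }k\ge k_1\text{ and }T(k_1,k)\le9h .$$

During this period, as long as $\zeta_j\le\varepsilon h/10$, we have $p_j\le\varepsilon/8$, so the interval is falling with $\beta=\varepsilon/8$. By (11) and induction, this bound on $\zeta_j$ persists and

$$\zeta_k\le\varepsilon h/20-\tfrac12T(k_1,k)+O(\delta).$$

Thus $\zeta_k\le-3h$ when $T(k_1,k)$ first exceeds $8h$. Reversing the signs shows that a visit to $(-\infty,-3h]$ is likewise followed by a visit to $[3h,\infty)$.

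The gradients are bounded, so for fixed $n$ and all sufficiently large $s$ we have $\zeta_{20n}\ge3h$. On $\Omega_n$, the sequence $\zeta_k$ then crosses $[-3h,3h]$ infinitely often, with increments tending to zero. Since $f(y_k)=\psi(\zeta_k)$ and $D_k\to0$ almost surely, the theorem follows with $c_0=\psi(3h)$. ■

## VI. Discussion

Local counters correct any fixed imbalance between update rates, but their tolerance for rates that respond to the iterates is limited. Theorems 1–3 identify the limit as $\theta=1$. This is a worst-case threshold, and we do not claim that every problem with $\theta>1$ oscillates.

Using the stepsize $c/\Gamma_i(k)$ amounts to scaling the functions and errors by $c$, so the condition becomes $c\theta<1$. Under Assumption 3, a sufficiently small common factor therefore restores convergence. This remedy is not established for greedy gossip, whose rates are not Lipschitz.

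We have not treated the boundary case $\theta=1$. For $d>1$ with several minimizers, Theorem 2 asserts only convergence of the function values. The example in Theorem 4 is two-dimensional and badly scaled, and it would be interesting to know whether greedy gossip can also fail on a scalar convex problem with exact gradients.
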